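# How Private Is Unclipped Heavy-Tailed SGD? Sharp Phase Transitions in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with $\alpha$-stable noise is known to satisfy $(0,\mathcal O(1/n))$-differential privacy (DP), uniformly in time and without gradient clipping. We determine how far this guarantee can be improved for ridge regression. The answer depends on how a condition number $\kappa$ compares with the tail index $\alpha\in(0,2)$. Time-uniform *pure* DP holds if and only if $\kappa<1+\alpha$, for every noise scale, batch size $b$ and dimension $d\ge2$. The optimal $\epsilon$ has order $1/n$ for $\kappa<1+\alpha/2$, and order $b^{2-\alpha/(\kappa-1)}/n$ between the two thresholds. For $\kappa>1+\alpha$ and full batches, the optimal $\delta$ at fixed $\epsilon>0$ has order $n^{-\alpha\kappa/(\kappa-1)}$, and Rényi DP breaks down at a finite critical order, which we compute. The pure DP threshold extends to a class of non-convex generalized linear models.

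## 1 Introduction

**Context.** Given a dataset $X_n=\{x_1,\dots,x_n\}$ and a loss $f$, noisy SGD runs the recursion
$$\theta_k=\theta_{k-1}-\frac{\eta}{b}\sum_{i\in\Omega_k}\nabla f(\theta_{k-1},x_i)+\sigma\xi_k,\qquad \theta_0=0, \tag{1}$$
and releases its last iterate. The batches $\Omega_k$ are independent uniform subsets of size $b$, and the $\xi_k$ are independent rotationally invariant $\alpha$-stable vectors in $\mathbb R^d$. The case $b=n$ is noisy gradient descent (GD).

Time-uniform privacy bounds usually require gradients of bounded sensitivity (Chourasia et al., 2021; Altschuler and Talwar, 2022). Şimşekli et al. (2024) removed this requirement. For $\alpha>1$ and dissipative losses with pseudo-Lipschitz gradients, they proved that (1) is $(0,\mathcal O(1/n))$-DP at all times. Ridge regression is their first worked example. A guarantee of this form allows a serious failure, since publishing one random record is also $(0,1/n)$-DP. One would prefer pure DP, Rényi DP, or at least $\delta\ll1/n$.

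The stronger guarantees known for stable noise rely on bounded sensitivity. Zawacki and Abed (2025) obtain pure DP for a single query. Dupuis et al. (2025) obtain Rényi DP for heavy-tailed dynamics, uniformly in time under an additional fractional Poincaré inequality. Neither result covers unclipped least squares, where the sensitivity grows with $\|\theta\|$. For that problem, Raj et al. (2023) proved upper and lower bounds on the stability of expected losses, which do not control likelihood ratios. Lowy (2026) studies pure DP when the heavy tails come from the data, with algorithms other than (1).

**Objective.** We ask for the best privacy parameters that (1) actually has on ridge regression. Our starting point is the familiar principle that a large iterate comes from one large jump, transported by the dynamics (Hult and Samorodnitsky, 2008; Li et al., 2026). Privacy depends on the *angular density* of these transported jumps. Contraction reduces their tail mass, while anisotropy focuses them onto a direction that depends on the data. The phase transitions come from the competition between these two effects.

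**Contributions.** Let $\kappa$ be the condition number defined in (4). For small steps it is approximately $1+R^2/\lambda$, where $R$ bounds the data and $\lambda$ is the regularization parameter.

- We show that (1) is purely private, uniformly in time, exactly when $\kappa<1+\alpha$. We find the optimal rate in $n$ and $b$, up to a logarithm at the single value $\kappa=1+\alpha/2$ (Theorems 5 and 10).
- For GD with $\kappa>1+\alpha$, the optimal $\delta$ at fixed $\epsilon>0$ has order $n^{-\alpha\kappa/(\kappa-1)}$. For $\alpha<1$, even $(0,\mathcal O(1/n))$-DP can fail (Theorem 8).
- We compute the critical Rényi order of GD in every dimension $d\ge 2$ (Theorem 9).
- For possibly non-convex losses, a Jacobian condition gives $(\mathcal O(b/n),0)$-DP without clipping. Ridge regression shows that this condition is sharp (Theorem 11).

## 2 Technical Background

### 2.1 Differential privacy

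We write $X_n\cong\hat X_n$ if the datasets differ in at most one point. Hats mark quantities computed from $\hat X_n$, and $p_k$ is the density of $\theta_k$.

**Definition 1** (Dwork and Roth, 2014; Mironov, 2017). The iterate $\theta_k$ is $(\epsilon,\delta)$-DP if $\mathbb P(\theta_k\in E)\le e^\epsilon\mathbb P(\hat\theta_k\in E)+\delta$ for all Borel $E$ and all $X_n\cong\hat X_n$. The Rényi divergence of order $q>1$ is $D_q(p\|\hat p)=\frac1{q-1}\log\int p^q\hat p^{1-q}$.

**Definition 2** (Optimal time-uniform parameters). Let $\epsilon_\star(n,b)\in[0,\infty]$ be the least $\epsilon$ for which every $\theta_k$ is $(\epsilon,0)$-DP. For $b=n$, let $\delta_\star(n,\epsilon)$ be the least $\delta$ for which every $\theta_k$ is $(\epsilon,\delta)$-DP, and let
$$D_\star(n,q)=\sup_{k\ge1}\ \sup_{X_n\cong\hat X_n}D_q(p_k\|\hat p_k).$$

Constants $c,C>0$, including those implicit in $\asymp$, may depend on $d,\alpha,\sigma,\eta$ and the constants of the loss. They never depend on $n,b,k$ or the datasets.

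### 2.2 Stable distributions

Throughout, $\alpha\in(0,2)$, $\sigma>0$ and $\mathbb E e^{\mathrm i z^\top\xi}=e^{-\|z\|^\alpha}$. Put $w(z)=(1+\|z\|)^{-d-\alpha}$. We use three standard facts.

**(S1)** The vector $\sigma\xi$ has the law of $\sqrt\phi\,G$, where $G$ is standard Gaussian and $\phi$ is an independent positive $(\alpha/2)$-stable variable (Samorodnitsky and Taqqu, 1994, Section 2.5). All negative moments of $\phi$ are finite. The density of $\sqrt\phi$ is at most $Ct^{-1-\alpha}$ for $t>0$, and at least $ct^{-1-\alpha}$ for $t\ge1$.

**(S2)** The density $g$ of $\sigma\xi$ satisfies $g\asymp w$ (Blumenthal and Getoor, 1960). Differentiating the mixture in (S1) gives $\nabla g^{(d)}(z)=-2\pi z\,g^{(d+2)}(z)$, where $g^{(d)}$ is the radial profile in dimension $d$. Hence every convolution $p$ of $g$ with a probability measure satisfies
$$\|\nabla p\|+\|\nabla^2p\|\le Cp,\qquad p(z+y)\le e^{C\|y\|}p(z). \tag{2}$$

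**(S3)** The Lévy density of $\sigma\xi$ is $N_0(z)=C_0\|z\|^{-d-\alpha}$. For invertible $\Phi$, that of $\Phi\sigma\xi$ is $N_\Phi(z)=N_0(\Phi^{-1}z)/|\det\Phi|$. Lévy densities add over independent sums. If $Z$ is symmetric $\alpha$-stable with Lévy density $N$, then
$$\lim_{t\to\infty}t^\alpha\,\mathbb P(Z+\mu\in tE)=\int_EN \tag{3}$$
for every $\mu\in\mathbb R^d$ and every closed ball $E\not\ni0$. This follows from Sato (1999, Corollary 8.9) by scaling.

## 3 Main Assumptions

### 3.1 Ridge regression

**Assumption 1.** We have $d\ge2$ and $f(\theta,x)=\frac12(\theta^\top u-y)^2+\frac\lambda2\|\theta\|^2$, where $x=(u,y)$ ranges over $\|x\|\le R$. Moreover, $\lambda,R,\eta>0$ and $\eta(\lambda+R^2)<1$.

The relevant parameters are
$$a=1-\eta\lambda,\qquad \nu=1-\frac{\eta R^2}{a},\qquad \kappa=\frac{\log(1-\eta(\lambda+R^2))}{\log(1-\eta\lambda)}. \tag{4}$$
We also set
$$\tau=\kappa-1,\qquad \rho=\frac{a^\alpha}{\nu},\qquad \gamma=\frac\alpha\tau-1,\qquad s=\frac{\alpha\kappa}{\kappa-1}=\alpha+\frac\alpha\tau .$$
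Then $\nu=a^\tau$ and $\rho=\nu^\gamma$. In particular, $\rho<1$ if and only if $\kappa<1+\alpha$.

Şimşekli et al. (2024, Appendix A) verify their regularity conditions for this loss, and their step-size condition implies ours. All our hard datasets have zero labels, so their universal stable point condition also holds on that data domain. For $\alpha>1$ and small steps, our lower bounds therefore apply within their hypotheses.

### 3.2 General losses

The next condition is used only in Theorem 11.

**Assumption 2.** Each $f(\cdot,x)$ is $\mathcal C^2$. There are $a\in(0,1)$ and $B,J>0$ such that, for every batch, the map $T(\theta)=\theta-\frac\eta b\sum_i\nabla f(\theta,x_i)$ is injective and satisfies
$$\|T(\theta)\|\le a\|\theta\|+B,\qquad \det\nabla T(\theta)\ge J .$$

**Example 1 (Generalized linear models).** Let $f(\theta,x)=\ell(\theta^\top u,y)+\frac\lambda2\|\theta\|^2$, with $\|u\|\le R$, $|\ell''|\le1$ and $\eta(\lambda+R^2)<1$. Suppose that $\ell=\ell_1+\ell_2$, where both terms are $\mathcal C^2$, $0\le\ell_1''\le1$, and $\ell_1'(0,y)$ and $\ell_2'$ are bounded. This covers the squared loss, the logistic loss and the non-convex sigmoid loss.

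The step map of $\ell_1$ is $a$-Lipschitz with $a$ as in (4), and $\ell_2$ adds a bounded term. Also, $\nabla T\succeq aI-\frac\eta b\sum_iu_iu_i^\top\succ0$. Thus $T$ is injective, and by (7) below Assumption 2 holds with $J=a^d\nu$.

## 4 Privacy Limits of Noisy Gradient Descent

Assumption 1 is in force in this section.

**The Lévy density of the iterates.** We first allow any batch size. Number the batches backwards from the last step. Batch $j$ acts by $\theta\mapsto M_j\theta+o_j$, where $M_j=aI-\frac\eta b\sum uu^\top$ and $o_j=\frac\eta b\sum yu$, with sums over the batch. Put $\Phi_0=I$ and $\Phi_j=M_1\cdots M_j$. After relabelling the noise,
$$\theta_k=\mu+\sum_{j=0}^{k-1}\Phi_j\sigma\xi_j,\qquad \mu=\sum_{j=0}^{k-1}\Phi_jo_{j+1}. \tag{5}$$
Given the batches, $\theta_k-\mu$ is symmetric stable with Lévy density $N=\sum_{j<k}N_{\Phi_j}$.

**Lemma 3.** For every sequence of batches,
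$$N_{\Phi_j}(z)\le\rho^jN_0(a^j\Phi_j^{-1}z)\le\rho^jN_0(z).$$
Moreover, $\|\mu\|\le C$, and replacing one point of batch $i$ moves $\mu$ by at most $Ca^i/b$.

The factor $\rho^j=a^{\alpha j}/\nu^j$ has a geometric meaning. A jump of age $j$ can retain tail mass of order $a^{\alpha j}$ while being focused into a solid angle of order $\nu^j$. When $\rho<1$, the sum $N$ stays comparable to $N_0$, and the next lemma transfers estimates on $N$ to probability densities. Chen and Zhang (2016) prove continuity estimates of this type for heat kernels. We give a short proof of the version we need.

**Lemma 4.** Fix $\Lambda\ge1$. Let $N,N'$ be even and homogeneous of degree $-d-\alpha$, with $N_0\le N,N'\le\Lambda N_0$. Let $g_N,g_{N'}$ be the corresponding symmetric stable densities. Then $g_N\asymp w$, and
$$|N-N'|\le\beta N_0\quad\Longrightarrow\quad|g_N-g_{N'}|\le C\beta w .$$
The constants may depend on $\Lambda$.

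**Pure privacy of noisy GD.** These two lemmas give the upper bounds in our first theorem.

**Theorem 5.** For noisy GD,
$$\epsilon_\star(n,n)\asymp\begin{cases}n^{-1},&\kappa<1+\alpha/2,\\ n^{-\gamma},&1+\alpha/2<\kappa<1+\alpha.\end{cases}$$
If $\kappa\ge1+\alpha$, then $\epsilon_\star(n,n)=\infty$ for every $n$ and $\sigma$.

As $\eta\to0$, the threshold for pure DP becomes $\lambda=R^2/\alpha$. Regularization can therefore secure pure DP, but increasing the noise scale cannot.

**Beyond the threshold.** When $\rho\ge1$ we condition on the scales in (S1). For GD, all $M_j$ equal one matrix $M$, and $\theta_k$ is conditionally Gaussian with covariance $\Sigma=\sum_{j<k}\phi_jM^{2j}$. Define $\hat\Sigma$ with the same $\phi_j$, and write $\|z\|_\Sigma^2=z^\top\Sigma z$.

**Lemma 6.** There is a function $S$ of $(\phi_j)_{j\ge0}$ such that $\mathbb P(S>t)\le Ct^{-s}$ for all $t>0$, and
$$\big|\|z\|_{\hat\Sigma}-\|z\|_\Sigma\big|\le\frac{CS}{n}\|z\|_\Sigma$$
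for all $z$, all $k$ and all $X_n\cong\hat X_n$.

For the lower bounds, we use $n-1$ records to compress $r$ directions and let the last record steer the slowest direction. We then apply a packing argument, in the spirit of Hardt and Talwar (2010).

**Lemma 7.** Let $1\le r\le d-1$ and $n\ge2r$. Let $\hat X_n$ consist of the point $0$ and $n-1$ points divided as evenly as possible among $(Re_2,0),\dots,(Re_{r+1},0)$. Put
$$a_n=a-\frac{\eta R^2}{4n},\qquad \underline a_n=a-\eta R^2\Big(\frac1r-\frac1n\Big),\qquad Y=(a_n/\underline a_n)^j,$$
and $\mathcal W=\{z:z_1\ge Y/2,\ \|(z_2,\dots,z_{r+1})\|\le Y/n\}$. If $Y\ge40n$ and $k>j$, there are $X_n\cong\hat X_n$ and a Borel set $E$ such that noisy GD satisfies
$$\mathbb P(\theta_k\in E)\ge c\,\underline a_n^{\alpha j},\qquad \mathbb P(\hat\theta_k\in E)\le(40n/Y)^r\,\mathbb P(\hat\theta_k\in\mathcal W).$$

**Approximate privacy of noisy GD.** The two lemmas lead to the same exponent.

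**Theorem 8.**

1. For every $\kappa$ and $0<\epsilon\le1$, we have $\delta_\star(n,\epsilon)\le C(n\epsilon)^{-s}$.
2. If $\kappa>1+\alpha$ and $\epsilon>0$ is fixed, then $\delta_\star(n,\epsilon)\asymp n^{-s}$ as $n\to\infty$, with constants that may depend on $\epsilon$. The lower bound is reached after $\mathcal O(\log n)$ iterations.
3. If $\alpha<1$ and $\kappa>1/(1-\alpha)$, then $s<1$ and $\delta_\star(n,0)\asymp n^{-s}$ as $n\to\infty$.

At fixed $\epsilon>0$ and large $n$, the optimal $\delta$ is therefore zero below the threshold and polynomial in $n$ above it. Part 3 shows that the $(0,\mathcal O(1/n))$ guarantee does not extend to any $\alpha<1$.

**Rényi privacy of noisy GD.** Here the dimension matters, because the data can spread their curvature over several directions. Define
$$\tau_r=\frac{\log(1-(1-\nu)/r)}{\log a},\qquad \chi=\max_{1\le r\le d-1}\frac{(r\tau_r-\alpha)_+}{\alpha(1+\tau_r)},\qquad q_\star=1+\frac1\chi. \tag{6}$$
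By convexity, $r\tau_r\le\tau_1=\tau$. Hence $q_\star<\infty$ if and only if $\kappa>1+\alpha$.

**Theorem 9.** If $1<q<q_\star$, then $D_\star(n,q)$ is finite for all $n$ and tends to $0$ as $n\to\infty$. If $q>q_\star$, then $D_\star(n,q)=\infty$ for all sufficiently large $n$ and every $\sigma$.

When $R^2>\alpha\lambda$,
$$\lim_{\eta\to0}q_\star=1+\frac{\alpha\,(\lambda+R^2/(d-1))}{R^2-\alpha\lambda}.$$
For example, take $\alpha=1.5$, $R^2=10\lambda$, small steps and large $d$. Then $s\approx1.65$ and $q_\star\approx1.18$, so time-uniform Rényi DP already fails at order $2$.

## 5 Privacy Limits of Noisy Stochastic Gradient Descent

The bound of Şimşekli et al. (2024) is the same for every batch size. For pure DP, the threshold is also independent of $b$, but the rate need not be.

**Theorem 10.** Under Assumption 1, uniformly over $1\le b\le n$,
$$\epsilon_\star(n,b)\asymp\begin{cases}1/n,&\kappa<1+\alpha/2,\\ b^{1-\gamma}/n,&1+\alpha/2<\kappa<1+\alpha.\end{cases}$$
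If $\kappa=1+\alpha/2$, then $c/n\le\epsilon_\star(n,b)\le C\log(eb)/n$. If $\kappa\ge1+\alpha$, then $\epsilon_\star(n,b)=\infty$. The constants in the lower bounds do not depend on $\sigma$ or $d$.

Theorem 5 is the case $b=n$. In the intermediate regime, SGD with a fixed batch size is more private than GD by a power of $n$. For fixed batch size, the rate $1/n$ holds well beyond quadratic losses.

**Theorem 11.** If Assumption 2 holds and $a^{d+\alpha}<J$, then $\epsilon_\star(n,b)\le Cb/n$.

In Example 1 this condition reads $\kappa<1+\alpha$, in every dimension. By Theorem 10, the conclusion can fail at $a^{d+\alpha}=J$.

### 5.1 Comparison to the case $\alpha=2$

With Gaussian noise, the GD iterate for ridge regression is Gaussian with covariance $2\sigma^2\sum_{j<k}M^{2j}$. Neighboring datasets can give different covariances, so pure DP fails for every $\kappa$. On the other hand, the means and covariances differ by $\mathcal O(1/n)$, so every fixed Rényi order has divergence $\mathcal O(1/n^2)$. Stable noise thus gives a stronger type of guarantee than Gaussian noise when $\kappa<1+\alpha$, and a weaker one when $\kappa>1+\alpha$.

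In their discussion of the Gaussian case, Şimşekli et al. (2024, Section 5.1) convert $(0,\mathcal O(1/n))$-DP to Rényi DP of order proportional to $n$. Theorem 9 shows that this conclusion fails for $\alpha<2$ under their hypotheses. It therefore cannot follow from the $(0,\delta)$ bound alone.

## 6 Conclusion

For ridge regression, the $(0,\mathcal O(1/n))$ guarantee improves to pure DP exactly when $\kappa<1+\alpha$. For $\kappa>1+\alpha$, noisy GD has a polynomial $\delta$ and a finite critical Rényi order.

We have not tracked the dimension dependence of the constants, and Theorems 8 and 9 concern full batches only. Three endpoint questions also remain open: the logarithm at $\kappa=1+\alpha/2$, the exact order of $\delta$ at $\kappa=1+\alpha$, and the case $q=q_\star$.

# Appendix

- Appendix A proves the results of Section 4, except Theorem 5, which is contained in Theorem 10.
- Appendix B proves the results of Section 5.
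- Appendix C contains two technical lemmas.

We use the weights $\pi_j=1/((j+1)(j+2))$, $j\ge0$, which sum to one.

## A Proofs of the Results of Section 4

### A.1 Proof of Lemma 3

Write $M_j=a(I-A_j)$. Then $A_j\succeq0$ and $\operatorname{tr}A_j\le1-\nu$. Since $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$, we have
$$a\nu I\preceq M_j\preceq aI,\qquad \det M_j\ge a^d\nu. \tag{7}$$
By homogeneity,
$$N_{\Phi_j}(z)\le(a^d\nu)^{-j}N_0(\Phi_j^{-1}z)=\rho^jN_0(a^j\Phi_j^{-1}z),$$
and $\|a^j\Phi_j^{-1}z\|\ge\|z\|$.

Next, $\|o_j\|\le\eta R^2$ gives $\|\mu\|\le\eta R^2/(1-a)$. The part of $\mu$ that involves batch $i$ is $\Phi_{i-1}(o_i+M_i\mu')$, where $\mu'$ obeys the same bound and does not involve that batch. Replacing one point changes $M_i$ and $o_i$ by at most $C/b$, which proves the last claim. ∎

### A.2 Proof of Lemma 4

Let $P_K$ be the symmetric stable law with Lévy density $K$. If $U,V$ are independent and $V$ is symmetric, then $\mathbb P(\|U\|>r)\le2\mathbb P(\|U+V\|>r)$. Hence some ball centered at the origin has $P_K$-mass at least $1/2$ for all $0\le K\le\Lambda N_0$. Now
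$$g_N=g*P_{N-N_0},\qquad g_N*P_{\Lambda N_0-N}=g_{\Lambda N_0}\asymp w.$$
By (2), the first identity gives $g_N\ge cw$ and the second gives $g_N\le Cw$.

For the difference, we may now assume $\beta\le1$. Comparing both $N$ and $N'$ with $N+\beta N_0$, and increasing $\Lambda$ by one, reduces the claim to $N'=N+K$ with $0\le K\le2\beta N_0$. Let $g_t=g_{N+tK}$ for $t\in[0,1]$. Taking Fourier transforms shows that
$$\partial_tg_t(z)=\frac12\int\big(g_t(z+y)+g_t(z-y)-2g_t(z)\big)K(y)\,\mathrm dy.$$
For $\|y\|\le1$, the second difference is at most $Cw(z)\|y\|^2$ in absolute value, by (2). For $\|y\|>1$, we use $K(y)\le C\beta w(y)$, $g_t\le Cw$ and $w*w\le Cw$. The last inequality holds because one of $y$ and $z-y$ has norm at least $\|z\|/2$. Thus $|\partial_tg_t|\le C\beta w$, and integrating in $t$ completes the proof. ∎

### A.3 Proof of Lemma 6

We have $\|\hat M-M\|\le C/n$ and $\hat M^j-M^j=\sum_{i<j}\hat M^{j-1-i}(\hat M-M)M^i$. Therefore
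$$\big|\|z\|_{\hat\Sigma}-\|z\|_\Sigma\big|\le\sum_{j<k}\sqrt{\phi_j}\,\|(\hat M^j-M^j)z\|\le\frac Cn\sum_{0\le i<j<k}a^{j-i}\sqrt{\phi_j}\,\|M^iz\|.$$
Put $\psi_j=\sqrt{\phi_j/\phi_0}$. Since $\|M^jz\|\ge(a\nu)^{j-i}\|M^iz\|$, each summand is at most $\nu^{-(j-i)}\|z\|_\Sigma$. Since $\sqrt{\phi_0}\|z\|\le\|z\|_\Sigma$, it is also at most $a^j\psi_j\|z\|_\Sigma$. We may thus take
$$S=\sum_{i\ge0}S_i,\qquad S_i=\sum_{m\ge1}\min\{\nu^{-m},\,a^{i+m}\psi_{i+m}\}.$$

By (S1), $\mathbb P(\psi_j>t)\le Ct^{-\alpha}$ for $j\ge1$ and $t>0$. Given $t>0$, let $m_0\ge1$ be the least integer with $\sum_{m=1}^{m_0}\nu^{-m}>t/2$. Then $\nu^{-m_0}\ge(1-\nu)t/2$, so $a^{m_0}\le Ct^{-1/\tau}$. The terms of $S_i$ with $m<m_0$ sum to at most $t/2$. A union bound over the other terms gives
$$\mathbb P(S_i>t)\le\sum_{l\ge0}\mathbb P\big(a^{i+m_0+l}\psi_{i+m_0+l}>\pi_lt/2\big)\le Ca^{\alpha(i+m_0)}t^{-\alpha}\le Ca^{\alpha i}t^{-s}.$$
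Finally, $\mathbb P(S>t)\le\sum_i\mathbb P(S_i>\pi_it)\le Ct^{-s}$. ∎

### A.4 Proof of Lemma 7

All features will lie in the span of $e_1,\dots,e_{r+1}$, and all labels will be zero. The first $r+1$ coordinates then follow (1) in $\mathbb R^{r+1}$, so we work in that space. The second-moment matrix of the features in $\hat X_n$ is $H=\operatorname{diag}(0,H_1)$, where
$$R^2(1/r-1/n)I\preceq H_1\preceq R^2I.$$

*Steering the slowest direction.* Let $\ell=R^2/(4n)$. For $h\in\mathbb R^r$ with $\|h\|\le1/(8n)$, put
$$v_h=(1,h),\qquad v'_h=(\ell I-H)v_h=(\ell,(\ell I-H_1)h).$$
Since $\|(\ell I-H_1)h\|\le\ell/2$, we have $\|v_h'\|^2\le\frac54\ell^2$ and $v_h^\top v'_h\ge\ell/2$. Hence
$$u_h=\big(n/v_h^\top v'_h\big)^{1/2}v'_h$$
satisfies $\|u_h\|^2\le\frac52n\ell\le R^2$.

Let $X^h$ be $\hat X_n$ with the zero point replaced by $(u_h,0)$. By construction, $(H+u_hu_h^\top/n)v_h=\ell v_h$. This matrix dominates $H$, so its second smallest eigenvalue is at least $R^2(1/r-1/n)>\ell$. Consequently, the step matrix of $X^h$ has eigenvalue $a_n$ along $v_h$, and eigenvalues in $(0,\underline a_n]$ on $v_h^\perp$.

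*The probability of a thin tube.* Define
$$E_h=\{z:\ Y\le z^\top v_h/\|v_h\|\le2Y,\ \operatorname{dist}(z,\mathbb Rv_h)\le1\}.$$
The series $\sum_i\phi_ia^{2i}$ converges almost surely. So, for a suitable $C$, (S1) shows that the event
$$\Big\{1\le\underline a_n^{\,j}\sqrt{\phi_j}\le2,\quad \sum_{i\ne j}\phi_ia^{2i}\le C\Big\}$$
has probability at least $c\,\underline a_n^{\alpha j}$. On this event, $\Sigma$ has an eigenvalue in $[Y^2,CY^2]$ along $v_h$, and its other eigenvalues are at most $C$. A centered Gaussian with such a covariance gives mass at least $c$ to $E_h$. Thus $\mathbb P(\theta_k\in E_h)\ge c\,\underline a_n^{\alpha j}$ under $X^h$.

*Packing.* Each point of $E_h$ makes an angle at most $1/Y$ with $v_h$. The sine of the angle between $v_h$ and $v_{h'}$ is at least $\|h-h'\|/2$. So $E_h$ and $E_{h'}$ are disjoint when $\|h-h'\|\ge5/Y$.

By comparing volumes, a maximal $5/Y$-separated set of admissible $h$ has at least $(Y/(40n))^r$ elements. Since $Y\ge40n$, all the tubes lie in $\mathcal W$. Choose the element $h$ whose tube has the least probability under $\hat X_n$, and take $X_n=X^h$ and $E=E_h$. ∎

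### A.5 Proof of Theorem 8

*Upper bounds.* Let $Q,\hat Q$ be the laws of $\theta_k-\mu$ and $\hat\theta_k-\hat\mu$. Condition on the scales $\phi_j$, and let $\Delta=CS/n$ be the relative error in Lemma 6.

If $\Delta\le1/2$, the eigenvalues of $\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ are $1+\mathcal O(\Delta)$. The log-likelihood ratio of $\mathcal N(0,\Sigma)$ to $\mathcal N(0,\hat\Sigma)$ at the point $\Sigma^{1/2}G$ is then at most $C\Delta(1+\|G\|^2)$ in absolute value. Here $G$ is independent of $S$. For $0<\epsilon\le1$, it follows that
$$Q(E)-e^{\epsilon/2}\hat Q(E)\le\mathbb P\big(S(1+\|G\|^2)>cn\epsilon\big)\le C(n\epsilon)^{-s}.$$

Summing the last bound of Lemma 3 over the batches gives $\|\mu-\hat\mu\|\le C/n$. By (2), this shift costs a factor $e^{C/n}$, which is at most $e^{\epsilon/2}$ when $n\epsilon\ge2C$. For smaller $n\epsilon$, part 1 is trivial after enlarging its constant. This proves part 1, and monotonicity in $\epsilon$ gives the upper bound in part 2.

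The same likelihood-ratio estimate bounds the conditional total variation distance by $C\min\{1,\Delta\}$. When $s<1$, we obtain
$$\delta_\star(n,0)\le C/n+C\,\mathbb E\min\{1,S/n\}\le Cn^{-s}.$$

*Lower bounds.* Assume $\kappa>1+\alpha$, so that $\rho>1$ and $\alpha/\tau<1$. This covers part 3 as well, since $1/(1-\alpha)>1+\alpha$. Apply Lemma 7 with $r=1$. On the first two coordinates, $\hat M=\operatorname{diag}(a,\underline a_n)$, with $\underline a_n\ge a\nu$. We claim that
$$\mathbb P(\hat\theta_k\in\mathcal W)\le CY^{-\alpha}n^{-\alpha/\tau}. \tag{8}$$

Let $m=\lceil\log n/\log(1/\nu)\rceil$. Then $a^{\alpha m}\asymp n^{-\alpha/\tau}$ and $\rho^m\asymp n^{1-\alpha/\tau}$. If $\hat\theta_k\in\mathcal W$, then (5) leaves two possibilities.

The first is that $\sum_{i\ge m}a^i\|\sigma\xi_i\|\ge Y/4$. By Lemma 12, this has probability at most $Ca^{\alpha m}Y^{-\alpha}$.

The second is that some $i<\min\{m,k\}$ satisfies $a^i|\sigma\xi_{i,1}|\ge\pi_{m-i}Y/4$, while $\sigma\xi_{i,2}$ lies in an interval of length $2Y/(n\underline a_n^{\,i})$ determined by the other noise vectors. The two-dimensional noise density is at most $C|z_1|^{-2-\alpha}$. For each $i$, the probability is therefore at most
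$$C\,\frac{Y}{n(a\nu)^i}\Big(\frac{a^i}{\pi_{m-i}Y}\Big)^{1+\alpha}=\frac{C\rho^i}{nY^\alpha\,\pi_{m-i}^{1+\alpha}}.$$
Since $\rho>1$, the sum over $i<m$ is at most $C\rho^m/(nY^\alpha)$. This proves (8).

Now fix $\epsilon\ge0$ and $L\ge40$. Let $j$ be the least integer with $Y\ge Ln$, and take $k>j$. Then $Y\le Ln/\nu$ and $j=\mathcal O(\log(Ln))$. For large $n$ we have $j\le n$, so $a_n^j\asymp a^j$ and $\underline a_n^{\,j}\asymp(a\nu)^j$, with constants independent of $L$. Hence $\underline a_n^{\alpha j}\asymp Y^{-s}$. Lemma 7 and (8) give
$$\mathbb P(\theta_k\in E)-e^\epsilon\mathbb P(\hat\theta_k\in E)\ge Y^{-s}\big(c-Ce^\epsilon L^{-(1-\alpha/\tau)}\big).$$
Choosing $L$ large in terms of $\epsilon$ makes the right-hand side at least $c_\epsilon n^{-s}$. ∎

### A.6 Proof of Theorem 9

In this proof, constants may also depend on $q$.

*The case $q>q_\star$.* Choose $r$ attaining the maximum in (6), and apply Lemma 7 with $k=j+1$. By Lemma 12, $\mathbb P(\hat\theta_k\in\mathcal W)\le CY^{-\alpha}$. Hölder's inequality gives
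$$\int p_k^q\hat p_k^{1-q}\ge\frac{\mathbb P(\theta_k\in E)^q}{\mathbb P(\hat\theta_k\in E)^{q-1}}\ge cn^{-r(q-1)}\Big[\underline a_n^{\alpha q}\,(a_n/\underline a_n)^{(\alpha+r)(q-1)}\Big]^j.$$
As $n\to\infty$, we have $a_n\to a$ and $\underline a_n\to a^{1+\tau_r}$. The bracket thus tends to
$$a^{\alpha(1+\tau_r)-(q-1)(r\tau_r-\alpha)}>1.$$
For each sufficiently large $n$, letting $j\to\infty$ gives $D_\star(n,q)=\infty$.

*The case $q<q_\star$.* Let $m_1\ge\dots\ge m_d$ be the eigenvalues of $M$. Put $\nu_i=m_i/m_1$ and $\beta=a-m_1\ge0$. Since $\sum_i(a-m_i)\le\eta R^2<a$,
$$\sum_{i\ge2}(1-\nu_i)\le\frac{\eta R^2-\beta}{a-\beta}\le1-\nu.$$
Lemma 13 therefore gives, for $y\ge1$,
$$\Gamma_j(y):=a^{\alpha j}\prod_{i=2}^d\min\{y,\nu_i^{-j}\}\le(y/a^j)^{\alpha\chi}. \tag{9}$$

We split the law according to the age of the dominant jump. Let $W_j=m_1^j\sqrt{\phi_j/\pi_j}$, and let $j^*$ be the almost surely unique index maximizing $W_j$ over $j<k$. The density $\tilde p$ of $\theta_k-\mu$ equals $\sum_{j<k}\tilde p_j$, where
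$$\tilde p_j(z)=\mathbb E\big[\mathcal N(z;0,\Sigma)\mathbf 1\{j^*=j\}\big].$$
On $\{j^*=j\}$ we have $\Sigma\preceq\sum_i\pi_iW_i^2I\preceq W_j^2I$. By (S1), the density of $W_j$ is at most $C\pi_j^{-\alpha/2}a^{\alpha j}t^{-1-\alpha}$. It follows that
$$\int_{\|z\|\ge y}\tilde p_j\le\mathbb P(W_j\|G\|\ge y)\le C\pi_j^{-\alpha/2}(a^j/y)^\alpha. \tag{10}$$

For $j\ge1$, the $i$-th eigenvalue of $\Sigma$ is at least
$$\max\{\phi_0,\phi_jm_i^{2j}\}\ge\pi_j\min\{1,\phi_0\}\max\{1,W_j\nu_i^j\}^2.$$
Use this to bound the determinant in the Gaussian density, and use $\Sigma\preceq W_j^2I$ in the exponent. Then drop the indicator and integrate out $\phi_0$. For $\|z\|\ge y\ge1$, this gives
$$\tilde p_j(z)\le C\pi_j^{-(d+\alpha)/2}a^{\alpha j}\int_0^\infty\frac{e^{-y^2/(2t^2)}\,t^{-1-\alpha}}{\prod_{i=1}^d\max\{1,t\nu_i^j\}}\,\mathrm dt.$$
Substitute $t=yt'$ and use $\max\{1,yt'\nu_i^j\}\ge\min\{1,t'\}\max\{1,y\nu_i^j\}$. The remaining integral in $t'$ is a finite constant, so
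$$\tilde p_j(z)\le C\pi_j^{-(d+\alpha)/2}y^{-d-\alpha}\Gamma_j(y). \tag{11}$$
This also holds for $j=0$, because $\tilde p_0(z)\le C\,\mathbb E[\phi_0^{-d/2}e^{-y^2/(4\phi_0)}]\le Cy^{-d-\alpha}$.

Combining (9), (10) and (11), we get
$$\int_{y\le\|z\|<2y}\tilde p_j^{\,q}\,w^{1-q}\le C(j+2)^C\,(a^j/y)^{\alpha(1-\chi(q-1))}.$$
The last exponent is positive. Sum over $y=1,2,4,\dots$, take $q$-th roots, and sum over $j$ by Minkowski's inequality. On the unit ball, use $\tilde p\le\sup g$. We obtain $\int\tilde p^{\,q}w^{1-q}\le C$. Now $p_k\le C\tilde p$ by (2) and Lemma 3, and $\hat p_k\ge cw$ by Lemma 12. Hence $\sup_nD_\star(n,q)<\infty$.

Finally, fix $q'\in(q,q_\star)$. The functions $p_k/\hat p_k-1$ are uniformly bounded in $L^{q'}(\hat p_k)$. For every $\epsilon>0$, their $L^1(\hat p_k)$ norms are at most $2(e^\epsilon-1+\delta_\star(n,\epsilon))$. By Theorem 8, these norms tend to zero uniformly as $n\to\infty$. Interpolation gives the same conclusion in $L^q(\hat p_k)$, so $D_\star(n,q)\to0$. ∎

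## B Proofs of the Results of Section 5

### B.1 Proof of Theorem 10: upper bounds

Assume $\rho<1$. By Lemma 3, $N_0\le N\le N_0/(1-\rho)$ for every sequence of batches.

Replace one point of batch $i$ and leave the other batches fixed. Only the $\Phi_j$ with $j\ge i$ change. With $\Psi=M_{i+1}\cdots M_j$,
$$\hat\Phi_j^{-1}\Phi_j-I=\Psi^{-1}(\hat M_i^{-1}M_i-I)\Psi.$$
By (7), this matrix has norm at most $C\nu^{-(j-i)}/b$. The same quantity bounds the relative change of $\|\Phi_j^{-1}z\|$ for every $z\ne0$. The relative change of $\det\Phi_j$ is at most $C/b$. We use these estimates when $\nu^{-(j-i)}/b$ is below a small constant, and Lemma 3 otherwise. This gives
$$|N_{\Phi_j}-N_{\hat\Phi_j}|\le C\rho^j\min\{1,\nu^{-(j-i)}/b\}\,N_0.$$

Summing over $j\ge i$ yields $|N-\hat N|\le C\rho^i\omega_bN_0$, where
$$\omega_b=\sum_{m\ge0}\nu^{\gamma m}\min\{1,\nu^{-m}/b\}\asymp\begin{cases}1/b,&\gamma>1,\\ \log(eb)/b,&\gamma=1,\\ b^{-\gamma},&0<\gamma<1.\end{cases}$$
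These three cases correspond to $\kappa<1+\alpha/2$, $\kappa=1+\alpha/2$ and $1+\alpha/2<\kappa<1+\alpha$. By Lemmas 3 and 4 and by (2), the conditional density $g_N(\cdot-\mu)$ changes by at most $C(\rho^i+a^i)\omega_bw$.

Now run SGD on $X_n$ and $\hat X_n$ with the same batch indices, and pass from one run to the other one batch at a time. Each batch contains the differing index with probability $b/n$. Taking expectations and summing over $i$, we find
$$|p_k-\hat p_k|\le C\,\frac bn\,\omega_b\,w.$$
Since $p_k,\hat p_k\ge cw$ by Lemma 12, we conclude that $\epsilon_\star(n,b)\le Cb\omega_b/n$. ∎

### B.2 Proof of Theorem 10: lower bounds

Let $X_n$ consist of $n$ copies of $(Re_2,0)$. Form $\hat X_n$ by replacing one copy with $(R(e_1+e_2)/\sqrt2,0)$. The batches are i.i.d., so we may use a single infinite sequence of them in (5) for all $k$. Put
$$\zeta_j=\|a^j\hat\Phi_j^{-1}e_1\|\ge1.$$
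For $X_n$, every step matrix is $\operatorname{diag}(a,a\nu,a,\dots,a)$, so $N_{\Phi_j}(e_1)=C_0\rho^j$. For $\hat X_n$, Lemma 3 gives $N_{\hat\Phi_j}(e_1)\le C_0\rho^j\zeta_j^{-d-\alpha}\le C_0\rho^j\zeta_j^{-1}$.

Suppose that every $\theta_k$ is $(\epsilon,0)$-DP. Apply (3) to each of the finitely many sequences of $k$ batches, and shrink the ball $E$ to $e_1$. By continuity of the Lévy densities,
$$e^{-\epsilon}\sum_{j<k}\rho^j\le\sum_{j<k}\rho^j\,\mathbb E\zeta_j^{-1}\qquad\text{for all }k. \tag{12}$$

We next bound $\zeta_j$ from below. In the notation of Appendix A.1, $a\hat M_i^{-1}=\sum_{l\ge0}\hat A_i^l$, and $\hat A_i$ has nonnegative entries. Put $\beta=(1-\nu)/(2b)$. Since $(\hat A_i)_{22}\ge1-\nu-\beta$, every batch satisfies
$$(a\hat M_i^{-1})_{11}\ge1,\qquad(a\hat M_i^{-1})_{22}\ge(\nu+\beta)^{-1}.$$
If batch $i$ contains the new point, then in addition
$$(a\hat M_i^{-1})_{11}\ge1+\beta,\qquad(a\hat M_i^{-1})_{21}\ge\beta.$$
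Multiplying these nonnegative matrices shows that, in this case,
$$\zeta_i\ge1+\beta,\qquad\zeta_{i+m}\ge\beta(\nu+\beta)^{-m}\quad(m\ge0). \tag{13}$$
Note that $\nu+\beta\le(1+\nu)/2<1$.

*The case $\rho\ge1$.* Almost surely some batch contains the new point. By (13), $\zeta_j\to\infty$ almost surely, and so $\mathbb E\zeta_j^{-1}\to0$. Since $\sum_j\rho^j$ diverges, (12) fails for large $k$. Thus $\epsilon_\star(n,b)=\infty$.

*The case $\rho<1$.* Letting $k\to\infty$ in (12) gives
$$\epsilon\ge1-e^{-\epsilon}\ge(1-\rho)\sum_{j\ge0}\rho^j\,\mathbb E(1-\zeta_j^{-1}),$$
where every term is nonnegative. Batch $1$ contains the new point with probability $b/n$. By (13), the term $j=1$ gives $\epsilon\ge c\beta b/n\ge c/n$.

Next, let $m$ be the least integer with $\beta(\nu+\beta)^{-m}\ge2$. Then $m\le C\log(eb)$ and $(\nu+\beta)^m\ge\nu\beta/2$. Since $m\beta\le C$,
$$\nu^m=(\nu+\beta)^m(1+\beta/\nu)^{-m}\ge c/b.$$
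The term $j=m+1$ therefore gives
$$\epsilon\ge(1-\rho)\,\nu^{\gamma(m+1)}\,\frac b{2n}\ge\frac{c\,b^{1-\gamma}}n.$$
None of these constants involves $\sigma$ or $d$. ∎

### B.3 Proof of Theorem 11

We prove a two-norm inequality in the style of Lasota and Yorke (1973). We then combine it with a minorization by tuning the norm, as Hairer and Mattingly (2011) do for Harris' theorem.

For a signed density $h$, let $\|h\|_w=\operatorname{ess\,sup}|h|/w$, and note that $\|h\|_1\le C\|h\|_w$. Let $\mathcal L_Th=g*T_\#h$, where $T_\#$ denotes the pushforward. Let $\mathcal L$ be the average of $\mathcal L_T$ over batches, so that $p_{k+1}=\mathcal Lp_k$. Put $\omega(r)=\int_{\|y\|>r}w$.

*Step 1: the weighted norm.* Fix $a^{d+\alpha}/J<\rho_1<\rho_2<1$. If $z=T(\theta)$, then $\|\theta\|\ge(\|z\|-B)/a$ and $|T_\#h(z)|\le|h(\theta)|/J$. Off the range of $T$, the pushforward vanishes. Hence, for all sufficiently large $r$,
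$$|T_\#h(z)|\le\rho_1\|h\|_w\,w(z)\qquad\text{for almost every }\|z\|>r.$$

For $t\in(0,1)$, we also have
$$\int_{\|y\|>r}g(z-y)w(y)\,\mathrm dy\le\big(t^{-d-\alpha}+C_t\,\omega(r)\big)w(z).$$
Indeed, if $1+\|y\|\ge t(1+\|z\|)$, then $w(y)\le t^{-d-\alpha}w(z)$. Otherwise $\|z-y\|\ge(1-t)(1+\|z\|)$, and so $g(z-y)\le C_tw(z)$.

Choose $t$ close to $1$, and then $r$ large, so that the factor in parentheses is at most $\rho_2/\rho_1$. The part of $T_\#h$ inside the ball of radius $r$ contributes at most $C_1\|h\|_1w$ after convolution with $g$. Thus
$$\|\mathcal L_Th\|_w\le\rho_2\|h\|_w+C_1\|h\|_1. \tag{14}$$
The same bound holds for $\mathcal L$ and $\hat{\mathcal L}$. Since $\hat p_1\le Cw$, it follows that $\sup_k\|\hat p_k\|_w\le C$.

*Step 2: contraction.* Choose $r'$ with $\rho_2+4C_1\omega(r')<1$. For $\|\theta\|\le r'$, the transition density dominates the fixed function $z\mapsto\inf_{\|y\|\le ar'+B}g(z-y)$. Let $\beta\in(0,1]$ be the mass of this function. If $\int h=0$, splitting off this common part gives
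$$\|\mathcal Lh\|_1\le\|h\|_1-\beta\int_{\|\theta\|\le r'}|h|+\beta\Big|\int_{\|\theta\|\le r'}h\Big|\le(1-\beta)\|h\|_1+2\beta\omega(r')\|h\|_w.$$
Define $\|h\|_*=\|h\|_1+\frac{\beta}{2C_1}\|h\|_w$. Together with (14), the last bound yields
$$\|\mathcal Lh\|_*\le\max\{1-\beta/2,\ \rho_2+4C_1\omega(r')\}\,\|h\|_*\qquad\text{whenever }\textstyle\int h=0.$$

*Step 3: perturbation.* Let $h_k=p_k-\hat p_k$. Then
$$h_{k+1}=\mathcal Lh_k+(\mathcal L-\hat{\mathcal L})\hat p_k.$$
The last term has integral zero. The two operators differ on at most a fraction $b/n$ of the batches, so by (14) its $\|\cdot\|_*$-norm is at most $Cb/n$. The same holds for $h_1$. Step 2 now gives $\sup_k\|h_k\|_w\le Cb/n$. Since $p_k,\hat p_k\ge cw$ by Lemma 12, the theorem follows. ∎

## C Technical Lemmas

**Lemma 12.** The variable $U=\sum_{j\ge0}a^j\|\sigma\xi_j\|$ satisfies $\mathbb P(U\ge t)\le Ct^{-\alpha}$ for all $t>0$. Under Assumption 1 or 2, every $k\ge1$ satisfies $\mathbb P(\|\theta_k\|\ge t)\le Ct^{-\alpha}$ and $p_k\ge cw$.

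*Proof.* By (S2) and a union bound,
$$\mathbb P(U\ge t)\le\sum_j\mathbb P(a^j\|\sigma\xi_j\|\ge\pi_jt)\le Ct^{-\alpha}.$$
Under either assumption, the step maps satisfy $\|T(\theta)\|\le a\|\theta\|+C$. So $\|\theta_k\|$ is stochastically dominated by $C+U$. In particular, $T(\theta_{k-1})$ lies in a fixed ball with probability at least $1/2$. Convolving with $g\asymp w$ gives $p_k\ge cw$. ∎

**Lemma 13.** Let $\nu_2,\dots,\nu_d\in(0,1]$ satisfy $\sum_{i\ge2}(1-\nu_i)\le1-\nu$. For all $j\ge0$ and $y\ge1$,
$$a^{\alpha j}\prod_{i=2}^d\min\{y,\nu_i^{-j}\}\le(y/a^j)^{\alpha\chi}.$$

*Proof.* The case $j=0$ is immediate. For $j\ge1$, write $y=a^{-jx}$ with $x\ge0$, and put $t_i=1-\nu_i$. The function $\varphi(t)=\log(1-t)/\log a$ is convex and increasing on $[0,1)$, with $\varphi(0)=0$. The claim is equivalent to
$$F(x):=\sum_{i=2}^d\min\{x,\varphi(t_i)\}\le\alpha+\alpha\chi(1+x)=:A(x).$$
By (6), $r\tau_r\le A(\tau_r)$ for $1\le r\le d-1$.

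If $0\le x\le\tau_{d-1}$, then $F(x)\le(d-1)x\le A(x)$, because the last inequality is affine and holds at both endpoints.

If $x\ge\tau_1$, superadditivity of $\varphi$ gives $F(x)\le\varphi(1-\nu)=\tau_1\le A(x)$.

It remains to consider $\tau_{r+1}\le x\le\tau_r$ with $1\le r\le d-2$. Here $t=1-a^x$ lies in $[\frac{1-\nu}{r+1},\frac{1-\nu}r]$, and $F(x)=\sum_i\varphi(\min\{t,t_i\})$. The numbers $\min\{t,t_i\}$ lie in $[0,t]$ and sum to at most $1-\nu$. Under these constraints, convexity shows that the sum is largest when $r$ of the numbers equal $t$, one equals $1-\nu-rt$, and the rest vanish. Hence
$$F(x)\le rx+\varphi\big(1-\nu-r(1-a^x)\big).$$
The right-hand side is convex in $x$. It equals $r\tau_r$ at $x=\tau_r$ and $(r+1)\tau_{r+1}$ at $x=\tau_{r+1}$. It therefore lies below $A$ on the whole interval. ∎
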